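\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{stassumption}{Standing Assumption (SA)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rge}{\mathbb{R}_{\geq0}}
\newcommand{\Zge}{\mathbb{Z}_{\geq0}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\ov}{\overline{v}}
\newcommand{\ow}{\overline{w}}
\newcommand{\oa}{\overline{a}}
\newcommand{\ua}{\underline{a}}
\newcommand{\oalpha}{\overline{\alpha}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\title{Necessary and sufficient stability conditions for classes of optimal control problems with time-dependent costs}
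\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic nonlinear discrete-time systems driven by inputs that are optimal for an infinite-horizon time-dependent cost, assuming that such inputs exist. Given compatible time-varying stabilizability and detectability bounds, we find the exact worst-case size of the state, and hence a necessary and sufficient condition for all problems with these bounds to be globally asymptotically stable. When the detectability rate is bounded above and below uniformly in time, the condition is the divergence of two series. We also determine all positive time weights that give global asymptotic stability for every problem whose unweighted cost has time-independent stabilizability and detectability bounds. For $\lambda>0$, the weight $(1+k)^{-\lambda}$ is one of them if and only if $\lambda\le1$.
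\end{abstract}

\section{Introduction}

An input that minimizes a cost need not stabilize the plant. For nonlinear discrete-time systems with time-independent costs, stability is usually obtained from a stabilizability condition and a detectability condition \cite{grimm}. When the cost is discounted, these conditions give semiglobal practical stability as the discount factor approaches one, and global asymptotic stability under further relations between the comparison functions \cite{postoyan,granzotto}. This theory has recently been extended to stochastic systems \cite{mold1} and to plant-model mismatch \cite{mold2}. Non-exponential weights appear in turnpike theory on compact state spaces \cite{zaslavski} and in finite-horizon economic predictive control \cite{schwenkel}. For arbitrary time-dependent costs over an infinite horizon, the most general result we know of is due to Benahmed, Postoyan, Granzotto, Bu\c{s}oniu, Daafouz and Ne\v{s}i\'c \cite[Theorem~1]{source}. Their condition is sufficient only, it involves the optimal value function, and it uses the stabilizability and detectability upper bounds only through their sum. The explicit tests that they deduce from it need either bounds that are uniform in time or a linear relation between the gains.

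We work under the stabilizability and detectability conditions of \cite{source} and obtain three results.
\begin{itemize}
\item Theorem~\ref{th:main} gives a stability condition that involves the bounds alone. For compatible bounds (Section~\ref{sec:cond}), it is necessary and sufficient for the stability of all problems with these bounds. The same analysis yields \cite[Theorem~1]{source} as a relaxation. We exhibit a problem for which our condition holds while, with the same state measure, that of \cite{source} fails for every choice of storage function and bounds.
\item Theorem~\ref{th:series} reduces the condition to the divergence of two series, one for stabilizability and one for detectability, when the detectability rate is bounded above and below uniformly in time.
\item Theorem~\ref{th:weights} concerns a stage cost with time-independent bounds, multiplied by an arbitrary positive weight $\rho_k$. Three explicit conditions on $\rho$ are necessary and sufficient for the stability of all such problems that admit optimal inputs. No relation between the gains is required. The theorem also settles uniform stability, and the subclasses whose gains are polynomially related at infinity.
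\end{itemize}
Necessity always refers to a class of problems: an individual problem may be stable although our conditions fail. The idea of optimizing over all sequences allowed by the assumptions, and realizing the worst one by a system, comes from Gr\"une's analysis of predictive control \cite{grune}, whose linear program was extended to detectable costs in \cite{kohler}. Those works concern the one-step decrease of a finite-horizon value function, for time-invariant problems with linear bounds.

Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:obj} poses the problems and Section~\ref{sec:cond} recalls the conditions. The general criterion is proved in Section~\ref{sec:stab} and made explicit in Section~\ref{sec:ensure}. Sections~\ref{sec:ex} and~\ref{sec:concl} contain two examples and the conclusion.

\section{Preliminaries}\label{sec:prelim}

The symbols $\Rge$ and $\Zge$ stand for the non-negative reals and integers, and $|\cdot|$ for the Euclidean norm. We set $a_+:=\max\{a,0\}$ and $\inf\emptyset:=\infty$. For $a\le b$, $\sat(z;a,b)$ is the point of $[a,b]$ closest to $z$. A function from $\Rge$ to $\Rge$ is of class $\mathcal K$ if it is continuous, strictly increasing and zero at zero, and of class $\Kinf$ if it is also unbounded. We write $\beta\in\KL$ if $\beta(\cdot,k)\in\mathcal K$ for each $k\in\Zge$ and $\beta(r,\cdot)$ decreases to zero for each $r\ge0$. The following facts are standard.

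\begin{lemma}\label{lem:maj}
\begin{itemize}
\item[(i)] If $a:\Rge\to\Rge$ is non-decreasing and $a(r)\to0$ as $r\downarrow0$, then $a$ has a majorant in $\Kinf$. If $a$ is bounded, the majorant can be taken of linear growth.
\item[(ii)] Let $b:\Rge\times\Zge\to\Rge$ be non-decreasing in its first argument. If $b(r,k)\to0$ as $r\downarrow0$ for each $k$, and as $k\to\infty$ for each $r$, then $b$ has a majorant in $\KL$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), take $r+\int_1^2a(rt)\,dt$. For (ii), let $\hat b(r,k):=\sup_{j\ge k}b(r,j)$. It is finite, non-decreasing in $r$, and decreases to zero in $k$. For $r\le1$ and $N\ge1$, we have $\hat b(r,0)\le\max_{j<N}b(r,j)+\hat b(1,N)$, so $\hat b(r,0)\to0$ as $r\downarrow0$. Take $2^{-k}r+\int_1^2\hat b(rt,k)\,dt$.
\end{proof}

\section{Objective}\label{sec:obj}

\subsection{System and cost function}

The setting is that of \cite{source}. The plant is
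\begin{equation}\label{eq:sys}
x(k+1)=f(x(k),u(k),k),\qquad u(k)\in\mathcal U(x(k),k),
\end{equation}
with $x(k)\in\R^{n_x}$ and non-empty input sets $\mathcal U(x,k)\subseteq\R^{n_u}$. For $q=(x,\tau)\in\mathcal Q:=\R^{n_x}\times\Zge$, let $F(q,u):=(f(x,u,\tau),\tau+1)$. Along a solution we write $q(k):=(x(k),k)$. Given a stage cost $\ell\ge0$, an admissible input sequence $\mathbf u$ applied from $x(\tau)=x$ has the cost
\[
J(q,\mathbf u):=\sum_{k=\tau}^\infty\ell(q(k),u(k)).
\]

\begin{stassumption}
For each $q\in\mathcal Q$, $J(q,\cdot)$ attains a finite minimum, denoted $V^\star(q)$.
\end{stassumption}

A solution of \eqref{eq:sys} generated by a minimizer is called \emph{optimal}. Every tail of an optimal solution is optimal. Optimal solutions are exactly the solutions of the closed-loop inclusion studied in \cite{source}, in which $u(k)$ minimizes $\ell(q(k),u)+V^\star(F(q(k),u))$. One direction is Bellman's principle, and the other follows by summing Bellman's equation and using $V^\star\ge0$.

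\subsection{Problem formulation}

The size of the state is given by a continuous function $\sigma:\R^{n_x}\to\Rge$, the state measure. We call $(f,\mathcal U,\ell,\sigma)$ a \emph{problem}. The next property is the one sought in \cite[Problem~1]{source}.

\begin{definition}
A problem satisfying SA is \emph{globally asymptotically stable (GAS)} if there is a function $\beta$, with $\beta(\cdot,\cdot,\tau)\in\KL$ for each $\tau\in\Zge$, such that every optimal solution starting at any time $\tau$ satisfies
\[
\sigma(x(\tau+k))\le\beta(\sigma(x(\tau)),k,\tau)\qquad\text{for all }k\in\Zge .
\]
It is \emph{uniformly GAS (UGAS)} if $\beta$ can be chosen independent of $\tau$.
\end{definition}

\begin{problem}\label{pb:1}
Characterize the stabilizability and detectability bounds under which every problem is GAS, or UGAS.
\end{problem}

\begin{problem}\label{pb:2}
Characterize the positive sequences $\rho$ such that the stage cost $\rho_\tau\ell_1(x,u)$ gives a GAS, or UGAS, problem whenever $\ell_1$ admits time-independent stabilizability and detectability bounds.
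\end{problem}

The bounds in question are defined next.

\section{Detectability and stabilizability conditions}\label{sec:cond}

A \emph{triple of bounds} $D=(w,\ow,\ov)$ consists, for each $k\in\Zge$, of functions $w_k,\ov_k\in\Kinf$ and a continuous non-decreasing function $\ow_k:\Rge\to\Rge$ with $\ow_k(0)=0$. We call $w$ the detectability rate, and set $\oalpha_k:=\ov_k+\ow_k\in\Kinf$. The following are Conditions~1 and~2 of \cite{source}, which are time-varying versions of assumptions in \cite{grimm,postoyan}.

\begin{condition}[Detectability]\label{c:det}
There is a continuous $W:\mathcal Q\to\Rge$ such that, for all $q=(x,\tau)\in\mathcal Q$ and $u\in\mathcal U(q)$,
\[
W(q)\le\ow_\tau(\sigma(x)),\qquad W(F(q,u))-W(q)\le-w_\tau(\sigma(x))+\ell(q,u).
\]
\end{condition}

\begin{condition}[Stabilizability]\label{c:stab}
For all $q=(x,\tau)\in\mathcal Q$, $V^\star(q)\le\ov_\tau(\sigma(x))$.
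\end{condition}

Let $\mathcal P(D)$ be the class of all problems, of any dimension, that satisfy SA and Conditions~\ref{c:det} and~\ref{c:stab} with the triple $D$. We say that $D$ is \emph{compatible} if $w_k\le\oalpha_k$ for all $k$. This is a mild requirement. Indeed, Condition~\ref{c:det} applied with an optimal input gives $w_\tau(\sigma(x))\le W(q)+V^\star(q)\le\oalpha_\tau(\sigma(x))$. Hence $D$ is compatible as soon as $\mathcal P(D)$ contains a problem whose state measure takes all non-negative values, such as a norm.

\section{Stability properties}\label{sec:stab}

We first describe exactly the sequences of values that $\sigma$ can take along optimal solutions. The stability criterion follows from this description.

\subsection{Profiles and their properties}

\begin{definition}
Let $0\le\tau\le K$ be integers. A non-negative sequence $(s_\tau,\dots,s_K)$ is a \emph{profile} of $D$ if
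\begin{equation}\label{eq:profile}
R_j:=\sum_{m=j}^Kw_m(s_m)\le\ov_i(s_i)+\ow_j(s_j)\qquad\text{for all }\tau\le i\le j\le K.
\end{equation}
We set $R_{K+1}:=0$.
\end{definition}

The restriction of a profile to a subinterval is again a profile. The inequalities with $i<j$ have no counterpart in \cite{source}. They record that a bound on the cost-to-go obtained at time $i$ remains valid at all later times.

\begin{proposition}\label{pr:profile}
Let $D$ be a triple of bounds.
\begin{itemize}
\item[(i)] Consider an optimal solution of a problem in $\mathcal P(D)$, starting from $q=(x,\tau)$. For each $K\ge\tau$, the sequence $s_m=\sigma(x(m))$, $\tau\le m\le K$, is a profile, and $R_\tau\le V^\star(q)+W(q)$.
\item[(ii)] If $D$ is compatible, there is a single problem $P_D\in\mathcal P(D)$, with $n_x=4$, $\mathcal U=\R^3$ and continuous $f$ and $\ell$, whose optimal solutions generate every profile in this way.
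\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $\tau\le i\le j\le K$. Summing the dissipation inequality of Condition~\ref{c:det} from $j$ to $K$, and using $W\ge0$, $\ell\ge0$ and the optimality of tails, we get
\[
R_j\le W(q(j))+\sum_{m=j}^K\ell(q(m),u(m))\le W(q(j))+V^\star(q(i))\le\ow_j(s_j)+\ov_i(s_i).
\]

(ii) Let $x=(\xi,d)\in\R^3\times\R$, $\sigma(x):=|\xi_1|$ and
\[
f(x,u,\tau):=\big(\sat(d;0,1)\,u,\ d-1\big).
\]
For $q=(x,\tau)$ and $s=\sigma(x)$, define
\[
V(q):=\sat\big(\xi_2;\,(w_\tau(s)-\ow_\tau(s))_+,\,\ov_\tau(s)\big),\qquad
W(q):=\sat\big(\xi_3;\,(w_\tau(s)-V(q))_+,\,\ow_\tau(s)\big).
\]
The first interval is non-empty by compatibility, and the second by the definition of $V$. Both functions are continuous and non-negative, they vanish when $s=0$, and $V(q)+W(q)\ge w_\tau(s)$. Set
\[
\ell(q,u):=\max\big\{0,\ V(q)-V(F(q,u)),\ W(F(q,u))-W(q)+w_\tau(s)\big\}.
\]
Condition~\ref{c:det} holds by construction. Along any solution, $d$ eventually becomes negative, after which $\xi=0$ and $V=0$. Summing $\ell(q,u)\ge V(q)-V(F(q,u))$ therefore gives $J(q,\mathbf u)\ge V(q)$ for every $\mathbf u$. The zero input costs $V(q)$ at the first step and nothing afterwards. Thus SA holds with $V^\star=V$, and Condition~\ref{c:stab} holds.

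Now let $(s_\tau,\dots,s_K)$ be a profile. Put
\[
V_j:=\min\Big\{R_j,\ \min_{\tau\le i\le j}\ov_i(s_i)\Big\},\qquad W_j:=R_j-V_j\qquad(\tau\le j\le K),
\]
and $V_{K+1}:=W_{K+1}:=0$. The sequence $V_j$ is non-increasing and $0\le V_j\le\ov_j(s_j)$. By \eqref{eq:profile}, $0\le W_j\le\ow_j(s_j)$. Also $V_j+W_j=R_j\ge w_j(s_j)$. Hence, at the state $x(j):=(s_j,V_j,W_j,K-j)$, the saturations are inactive, so $V(q(j))=V_j$ and $W(q(j))=W_j$. These states are generated by the inputs $u(j)=(s_{j+1},V_{j+1},W_{j+1})$ for $j<K$, and we take $u(j)=0$ for $j\ge K$. Since
\[
W_{j+1}-W_j+w_j(s_j)=V_j-V_{j+1}\ge0,
\]
the stage cost at time $j\le K$ is $V_j-V_{j+1}$, and it is zero afterwards. The total cost is $V_\tau=V^\star(q(\tau))$, so the solution is optimal.
\end{proof}

\subsection{Global asymptotic stability}

For $r\ge0$ and $k,\tau\in\Zge$, define
\begin{equation}\label{eq:B}
B(r,k,\tau):=\max\big\{s_{\tau+k}\ :\ (s_\tau,\dots,s_{\tau+k})\text{ is a profile and }s_\tau\le r\big\}.
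\end{equation}
The feasible set is closed and contains the zero sequence. It is bounded, since \eqref{eq:profile} with $i=j=\tau$ gives $w_m(s_m)\le\oalpha_\tau(r)$. So the maximum exists, it is non-decreasing in $r$, and
\begin{equation}\label{eq:Bsmall}
B(r,k,\tau)\le w_{\tau+k}^{-1}(\oalpha_\tau(r)).
\end{equation}
The function $B$ depends only on $D$. When the bounds are linear, \eqref{eq:B} is a linear program in $k+1$ variables.

\begin{theorem}\label{th:main}
Let $D$ be a triple of bounds. Every optimal solution of every problem in $\mathcal P(D)$, starting at time $\tau$, satisfies
\begin{equation}\label{eq:env}
\sigma(x(\tau+k))\le B(\sigma(x(\tau)),k,\tau)\qquad\text{for all }k\in\Zge.
\end{equation}
Suppose that $D$ is compatible. Then, for each $(r,k,\tau)$, some optimal solution of $P_D$ has $\sigma(x(\tau))\le r$ and $\sigma(x(\tau+k))=B(r,k,\tau)$, and the following are equivalent.
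\begin{itemize}
\item[(i)] Every problem in $\mathcal P(D)$ is GAS.
\item[(ii)] The problem $P_D$ is GAS.
\item[(iii)] $B(r,k,\tau)\to0$ as $k\to\infty$, for all $r\ge0$ and $\tau\in\Zge$.
\end{itemize}
The same equivalence holds for UGAS, with (iii) replaced by the following.
\begin{itemize}
\item[(iii$'$)] $\sup_\tau B(r,k,\tau)$ is finite, tends to zero as $k\to\infty$ for each $r$, and tends to zero as $r\downarrow0$ for each $k$.
\end{itemize}
The sufficiency of (iii) and (iii$'$) for (i) does not require compatibility.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:env} is item (i) of Proposition~\ref{pr:profile}. Attainment follows from item (ii) of that proposition, applied to a maximizer in \eqref{eq:B}.

Assume (iii). By \eqref{eq:Bsmall} and Lemma~\ref{lem:maj}, each $B(\cdot,\cdot,\tau)$ has a majorant $\beta(\cdot,\cdot,\tau)\in\KL$, and \eqref{eq:env} gives (i). Under (iii$'$), apply the lemma to $\sup_\tau B$ instead. Clearly (i) implies (ii). Finally, if $P_D$ is GAS with a function $\beta$, attainment gives $B(r,k,\tau)\le\beta(r,k,\tau)$. This implies (iii), and it implies (iii$'$) if $\beta$ does not depend on $\tau$.
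\end{proof}

Theorem~\ref{th:main} solves Problem~\ref{pb:1} for compatible bounds: no test that uses only $D$ can prove more. The problem $P_D$ has an unbounded attractor $\{\sigma=0\}$ and non-unique optimal inputs, both of which the setting of \cite{source} allows.

We now compare with \cite[Theorem~1]{source}. Let $\theta_m:\Rge\to\Rge$ be non-decreasing functions with
\begin{equation}\label{eq:theta}
\theta_m(y)\ge y-w_m(\oalpha_m^{-1}(y)),\qquad\text{and let}\qquad y_{m+1}=\theta_m(y_m).
\end{equation}
The hypothesis of that theorem is a bound $w_{\tau+k}^{-1}(y_{\tau+k})\le\beta(\sigma(x),k,\tau)$, with $\beta(\cdot,\cdot,\tau)\in\KL$, for such a recursion started at $y_\tau=V^\star(q)+W(q)$. Its conclusion is GAS with this $\beta$.

\begin{proposition}\label{pr:scalar}
\begin{itemize}
\item[(i)] Every profile with $R_\tau\le y_\tau$ satisfies $s_K\le w_K^{-1}(y_K)$.
\item[(ii)] Suppose that $D$ is compatible and that $\ow_m=\kappa\ov_m$ for all $m$, with a constant $\kappa\ge0$. Let $\theta_m(y)=\max_{0\le y'\le y}\{y'-w_m(\oalpha_m^{-1}(y'))\}$ and $y_\tau=\oalpha_\tau(r)$. Then $B(r,k,\tau)=w_{\tau+k}^{-1}(y_{\tau+k})$ for all $k\ge1$.
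\end{itemize}
\end{proposition}

\begin{proof}
(i) Taking $i=j$ in \eqref{eq:profile} gives $s_j\ge\oalpha_j^{-1}(R_j)$, so $R_{j+1}=R_j-w_j(s_j)\le\theta_j(R_j)$. By induction, $w_K(s_K)=R_K\le y_K$.

(ii) The upper bound follows from (i). Let $K=\tau+k$. For $\tau\le j<K$, let $y_j'\le y_j$ attain the maximum that defines $\theta_j(y_j)$, and put $s_j:=\oalpha_j^{-1}(y_j')$, so that $w_j(s_j)=y_j'-y_{j+1}$ and $s_\tau\le r$. Put $s_K:=w_K^{-1}(y_K)$. Backward induction from $R_K=y_K$ gives $R_j\le y_j'=\oalpha_j(s_j)$ for $j<K$, and $R_K\le\oalpha_K(s_K)$ by compatibility. Hence, for $i\le j$,
\[
R_j\le\frac{R_i+\kappa R_j}{1+\kappa}\le\ov_i(s_i)+\ow_j(s_j),
\]
so $(s_\tau,\dots,s_K)$ is a profile.
\end{proof}

Items (i) of Propositions~\ref{pr:profile} and~\ref{pr:scalar} together give \cite[Theorem~1]{source}, which is thus what remains when the inequalities with $i<j$ are dropped from \eqref{eq:profile}. Nothing is lost when $\ow$ is proportional to $\ov$. Section~\ref{sec:ex1} shows that in general the loss can make the test fail.

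\section{Ensuring item (iii) of Theorem~\ref{th:main}}\label{sec:ensure}

We derive explicit conditions in two situations, which extend the two treated in \cite[Section~6]{source}.

\subsection{When the detectability rate is uniform in time}

For $y>0$, let
\[
e^V_k(y):=\inf\{w_k(s):\ov_k(s)\ge y\},\qquad e^W_k(y):=\inf\{w_k(s):\ow_k(s)\ge y\}.
\]
These are the least amounts dissipated at time $k$ while $V^\star$, respectively $W$, is at least $y$.

\begin{theorem}\label{th:series}
Let $D$ be a triple of bounds, and consider the property
\begin{equation}\label{eq:series}
\sum_{k=\tau}^\infty e^V_k(y)=\infty\quad\text{and}\quad\sum_{k=\tau}^\infty e^W_k(y)=\infty\qquad\text{for all }y>0,\ \tau\in\Zge.
\end{equation}
\begin{itemize}
\item[(i)] If $w_k\ge\ua$ for some $\ua\in\Kinf$ and all $k$, then \eqref{eq:series} is sufficient for every problem in $\mathcal P(D)$ to be GAS.
\item[(ii)] If $D$ is compatible and $w_k\le\oa$ for some $\oa\in\Kinf$ and all $k$, then \eqref{eq:series} is necessary for every problem in $\mathcal P(D)$ to be GAS.
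\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix $r$, $\tau$ and $y>0$. Choose $\tau\le\tau_1\le\tau_2$ such that
\[
\sum_{m=\tau}^{\tau_1}e_m^V(y)>\oalpha_\tau(r),\qquad\sum_{m=\tau_1}^{\tau_2}e_m^W(y)>\oalpha_\tau(r).
\]
Take a profile with $s_\tau\le r$ and $K\ge\tau_2$. Since $R_\tau\le\oalpha_\tau(r)$, there are $i\in[\tau,\tau_1]$ and $j\in[\tau_1,\tau_2]$ with $w_i(s_i)<e_i^V(y)$ and $w_j(s_j)<e_j^W(y)$. Then $\ov_i(s_i)<y$ and $\ow_j(s_j)<y$, and \eqref{eq:profile} gives $\ua(s_K)\le R_j<2y$. As $y$ is arbitrary, item (iii) of Theorem~\ref{th:main} holds.

(ii) Suppose that one of the series converges for some $y$ and $\tau$, and let $g\in\{\ov,\ow\}$ be the corresponding bound. Increase $\tau$ until the sum is at most $y/2$. For $m\ge\tau$, let $s_m$ be the least $s$ with $g_m(s)\ge y$, so that $\sum_{m\ge\tau}w_m(s_m)\le y/2$. Given $K>\tau$, replace $s_K$ by $w_K^{-1}(y/2)$, which is at least as large. The resulting sequence $(s_\tau,\dots,s_K)$ satisfies $R_j\le y\le g_m(s_m)$ for all $j,m\in[\tau,K]$, so it is a profile. Thus $B(s_\tau,K-\tau,\tau)\ge\oa^{-1}(y/2)$ for all $K>\tau$, and $P_D$ is not GAS by Theorem~\ref{th:main}.
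\end{proof}

In particular, when $w_k\ge\ua$, GAS holds if $\ov_k$ is below a fixed $\Kinf$ function for infinitely many $k$ and the same is true of $\ow_k$. The two sets of times may be disjoint. In \cite[Proposition~2]{source}, which concludes UGAS, both bounds are required at all times.

\subsection{When $\ell(q,u)=\rho_\tau\ell_1(x,u)$}

We turn to Problem~\ref{pb:2}. Let $V_1(q)$ be the infimum of the cost associated with an unweighted stage cost $\ell_1\ge0$. We call $(f,\mathcal U,\ell_1,\sigma)$ a \emph{base problem} if there are $\ua,\oa\in\Kinf$ and a continuous $W_1:\mathcal Q\to\Rge$ such that, for all $q=(x,\tau)$ and $u\in\mathcal U(q)$,
\begin{equation}\label{eq:base}
\max\{V_1(q),W_1(q)\}\le\oa(\sigma(x)),\qquad W_1(F(q,u))-W_1(q)\le-\ua(\sigma(x))+\ell_1(x,u).
\end{equation}
For $p\in(1,\infty)$, the base problem is \emph{of order $p$} if these functions can be chosen with
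\[
\limsup_{s\to\infty}\ \oa(s)/\ua(s)^p<\infty .
\]
Every base problem is said to be of order $\infty$. In no case are $\ua$ and $\oa$ related near zero.

A \emph{weight} is any sequence $\rho=(\rho_k)_{k\in\Zge}$ of positive numbers. It is \emph{$p$-stabilizing} if, for every base problem of order $p$, the problem with stage cost $\ell(q,u)=\rho_\tau\ell_1(x,u)$ is GAS whenever it satisfies SA. It is \emph{uniformly $p$-stabilizing} if the same holds with UGAS. Let
\[
\nu(k,M):=\#\{j\in\{0,\dots,k\}:\rho_j\le M\rho_k\}.
\]

\begin{theorem}\label{th:weights}
Let $p\in(1,\infty]$ and $\eta:=1-1/p\in(0,1]$. A weight $\rho$ is $p$-stabilizing if and only if the following three conditions hold.
\begin{itemize}
\item[(i)] $C:=\sup_{0\le k\le j}\rho_j/\rho_k<\infty$.
\item[(ii)] $\sum_{k\ge0}\rho_k^\eta=\infty$.
\item[(iii)] For every sequence $k_n\to\infty$ there is $M\ge1$ with $\sup_n\nu(k_n,M)=\infty$.
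\end{itemize}
It is uniformly $p$-stabilizing if and only if (i), (iii) and the following hold.
\begin{itemize}
\item[(ii$'$)] $\inf_\tau S(\tau,k)\to\infty$ as $k\to\infty$, where $S(\tau,k):=\sum_{j=0}^k(\rho_{\tau+j}/\rho_\tau)^\eta$.
\end{itemize}
The conditions remain necessary if only time-invariant base problems are considered, with $n_x\le2$, $\mathcal U=\{0,1\}$, $f$ and $\ell_1$ continuous, $\sigma$ a norm and $\ell_1\ge\sigma$.
\end{theorem}

\begin{proof}
Throughout, $\Lambda:=\max\{1,\sup_k\rho_k/\rho_{k+1}\}\in[1,\infty]$.

\medskip\noindent\textbf{Sufficiency.}
Assume (i)--(iii), and note that (ii$'$) implies (ii). Let $\mu_k:=\min_{j\le k}\rho_j$. This sequence is non-increasing, and $\mu_k\le\rho_k\le C\mu_k$ by (i). Hence $V^\star(q)\le C\mu_\tau V_1(q)$, and $W(q):=\mu_\tau W_1(q)$ satisfies
\[
W(F(q,u))-W(q)\le\mu_\tau\big(W_1(F(q,u))-W_1(q)\big)\le-\mu_\tau\ua(\sigma(x))+\ell(q,u).
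\]
The weighted problem thus belongs to $\mathcal P(D)$ with $w_k=\mu_k\ua$, $\ow_k=\mu_k\oa$ and $\ov_k=C\mu_k\oa$. With $\hat a:=(1+C)\oa$, every profile satisfies
\begin{equation}\label{eq:wprofile}
R_j=\sum_{m=j}^K\mu_m\ua(s_m)\le\mu_j\hat a(s_j).
\end{equation}

\emph{Step 1: for each $\delta>0$ there is $\varepsilon>0$ such that every profile, on any interval, whose first term is at most $\varepsilon$ has all its terms below $\delta$.}

Suppose not. After truncation, there are profiles $s^n$ on intervals $[\tau_n,k_n]$ with $s^n_{\tau_n}\to0$, $s^n_{k_n}\ge\delta$, and $s_j^n<\delta$ for $j<k_n$. By \eqref{eq:wprofile},
\begin{equation}\label{eq:back}
\mu_{k_n}\ua(\delta)\le\mu_j\hat a(s^n_j)\qquad(\tau_n\le j\le k_n).
\end{equation}
Taking $j=\tau_n$ shows that $\mu_{\tau_n}/\mu_{k_n}\to\infty$. As $\mu_{\tau_n}\le\mu_0$, it follows that $k_n\to\infty$.

Fix $M\ge1$. The set $I_n:=\{j\le k_n:\mu_j\le CM\mu_{k_n}\}$ is an interval $[j_n,k_n]$ of integers, and it contains every index counted by $\nu(k_n,M)$. For large $n$ we have $j_n>\tau_n$, and then \eqref{eq:back} gives $s^n_j\ge\delta':=\hat a^{-1}(\ua(\delta)/(CM))>0$ for $j\in I_n$. Either $\#I_n=1$, or $j_n<k_n$ and \eqref{eq:wprofile} at $j=j_n$ gives
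\[
\#I_n\cdot\mu_{k_n}\ua(\delta')\le CM\mu_{k_n}\hat a(\delta).
\]
So $\nu(k_n,M)$ is bounded in $n$. Since $M$ is arbitrary, this contradicts (iii).

\emph{Step 2: for all $r,\varepsilon>0$ there is $\Gamma$, independent of $\tau$ and $k$, such that $S(\tau,k)\le\Gamma$ whenever some profile on $[\tau,\tau+k]$ has $s_\tau\le r$ and all its terms above $\varepsilon$.}

Since $\rho_m/\rho_\tau\le C\mu_m/\mu_\tau$, it suffices to bound $\sum_{m=\tau}^{\tau+k}(\mu_m/\mu_\tau)^\eta$. If $p=\infty$, then \eqref{eq:wprofile} gives the bound $\hat a(r)/\ua(\varepsilon)$. If $p<\infty$, there is $c>0$ with $\hat a(s)\le(c\,\ua(s))^p$ for all $s\ge\varepsilon$. By \eqref{eq:wprofile},
\[
R_m-R_{m+1}=\mu_m\ua(s_m)\ge c^{-1}\mu_m^\eta R_m^{1/p}.
\]
By concavity, $R_m^\eta-R_{m+1}^\eta\ge\eta R_m^{-1/p}(R_m-R_{m+1})\ge\eta\mu_m^\eta/c$. Summing, and using $R_\tau\le\mu_\tau\hat a(r)$, gives the bound $c\,\hat a(r)^\eta/\eta$.

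\emph{Step 3: conclusion.}
Given $r,\delta>0$, take $\varepsilon$ from Step~1 and $\Gamma$ from Step~2. If $S(\tau,k)>\Gamma$, every profile on $[\tau,\tau+k]$ with $s_\tau\le r$ has a term at most $\varepsilon$, and Step~1 applies from that term on. Thus
\begin{equation}\label{eq:reach}
S(\tau,k)>\Gamma\quad\Longrightarrow\quad B(r,k,\tau)\le\delta .
\end{equation}
By (ii) and Theorem~\ref{th:main}, the problem is GAS.

For uniformity, note first that $\Lambda<\infty$. Otherwise $\rho_{k_n-1}/\rho_{k_n}\to\infty$ along some $k_n\to\infty$. As $\rho_j\ge\rho_{k_n-1}/C$ for $j<k_n$, for each $M$ we would have $\nu(k_n,M)\le1$ for large $n$, contrary to (iii). Now \eqref{eq:Bsmall} gives $B(r,k,\tau)\le\ua^{-1}(C\Lambda^k\hat a(r))$ for all $\tau$. Together with \eqref{eq:reach} and (ii$'$), this yields item (iii$'$) of Theorem~\ref{th:main}, and the problem is UGAS.

\medskip\noindent\textbf{Necessity.}
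We construct time-invariant base problems with $\mathcal U=\{0,1\}$, continuous data, $\sigma(x)=\sum_i|x_i|$ and $\ell_1\ge\sigma$. We can then take $W_1=0$ and $\ua(s)=s$ in \eqref{eq:base}, so that only the bound on $V_1$ has to be checked. The weighted cost is lower semicontinuous on the compact product space of input sequences, so SA holds as soon as some input has finite cost from each $q$. Under (i), this follows from the bound on $V_1$.

The first three constructions use the following function. Let $\chi(z):=(1-4\,\big||z|-1\big|)_+$. Given integers $0\le t_1<t_2<\cdots$ and positive numbers $c_n\to0$, put
\[
b(z):=\sum_{n\ge1}c_n\chi(2^{t_n}z).
\]
The terms have disjoint supports, so $b$ is continuous and $b(0)=0$. For an integer $t$, $b(2^{-t})$ equals $c_n$ if $t=t_n$, and zero if $t$ is not one of the $t_n$. A sequence $(2^{-k}z)_{k\ge0}$ meets each support at most once. Hence, if $H\in\Kinf$ and $\sum_nH(c_n)<\infty$,
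\begin{equation}\label{eq:bump}
\sum_{k\ge0}H\big(b(2^{-k}z)\big)\le\sum_{n:\,2^{-t_n}\le2|z|}H(c_n).
\end{equation}
By Lemma~\ref{lem:maj}, the right-hand side is bounded by a $\Kinf$ function of $|z|$ of linear growth.

\emph{Case 1: (i) fails.}
The supremum in (i) is then also infinite over $1\le k\le j$, so there are $1\le k_n\le j_n$ with $\rho_{j_n}>2^n\rho_{k_n}$. Take $c_n=2^{-n}$, an increasing sequence $t_n\ge j_n+n$, and
\[
x_1^+=(1-u)x_1/2,\qquad x_2^+=u,\qquad\ell_1=\sigma(x)+b(x_1).
\]
The zero input and \eqref{eq:bump} show that this is a base problem of every order. The input $(1,0,0,\dots)$ reaches the origin in two steps, so SA holds.

Start at time $0$ from $(2^{j_n-t_n},0)$, whose norm is at most $2^{-n}$. With the zero input, the cost incurred from time $k_n$ on is at least $\rho_{j_n}2^{-n}>\rho_{k_n}$. The input whose only $1$ is at time $k_n-1$ has the same cost before time $k_n$, and costs exactly $\rho_{k_n}$ from then on. So the zero input is not optimal, and every optimal solution has $x_2=1$ at some time. GAS would give $1\le\beta(2^{-n},0,0)$ for all $n$, which is impossible.

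\emph{Case 2: (i) holds and $\Lambda=\infty$.}
Take an increasing sequence $t_n$ with $\rho_{t_n}>2^n\rho_{t_n+1}$, $c_n=2^{-n}$, and
\[
x_1^+=x_1/2,\qquad x_2^+=u,\qquad\ell_1=\sigma(x)+(1-u)b(x_1).
\]
As before, this is a base problem of every order. From $(1,0)$ at time $0$, the input $u(k)$ enters the cost only through the term $\rho_k(1-u(k))b(2^{-k})+\rho_{k+1}u(k)$. Hence the optimal input has $u(t_n)=1$ for all $n$. So $x_2=1$ infinitely often, and the problem is not GAS.

\emph{Case 3: (i) holds, $\Lambda<\infty$ and (iii) fails.}
There is a sequence $k_n\to\infty$ with $\overline\nu(M):=\sup_n\nu(k_n,M)<\infty$ for all $M\ge1$. For $N\in\Zge$, let
\[
r_N:=\inf\{\rho_{k_n-N}/\rho_{k_n}:k_n\ge N\}\ge1/C.
\]
If $r_N<M$, then by (i) there is $n$ such that $\rho_j\le CM\rho_{k_n}$ for all $j\in[k_n-N,k_n]$, and so $N+1\le\overline\nu(CM)$. Therefore $r_N\to\infty$.

Let $a_N:=(2\Lambda)^{-N}$. Lemma~\ref{lem:maj}, applied to $s\mapsto\sup\{2/r_N:a_N\le s\}$ with value zero at zero, provides $h\in\Kinf$ of linear growth with $h(a_N)\ge2/r_N$ for all $N$. Let $g:\R\to\R$ be continuous, with $g(z)=2\Lambda z$ on $[0,a_1]$ and $g(1)=0$. Thus $g(a_N)=a_{N-1}$ for $N\ge1$. Choose $N_n\ge1$ with $\sum_n(a_{N_n}+h(a_{N_n}))<\infty$. Then pass to a subsequence of $(k_n)$ such that $t_n:=k_n-N_n-1\ge k_{n-1}$, where $k_0:=0$. Take $c_n=a_{N_n}$ and
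\[
x_1^+=x_1/2,\qquad x_2^+=(1-u)g(x_2)+b(x_1),\qquad\ell_1=\sigma(x)+u\,h(|x_2|).
\]
The input $u\equiv1$ and \eqref{eq:bump}, with $H(s)=s+h(s)$, show that this is a base problem of every order.

Start from $(1,0)$ at time $0$, and consider the disjoint time windows $[k_n-N_n,k_n]$. Since $g(0)=g(1)=0$, induction shows the following for every input. Outside the windows, $x_2=0$. In window $n$, $x_2(k_n-N)=a_N$ up to and including the first time in that window at which $u=1$, and $x_2=0$ for the rest of the window. The cost is therefore $\sum_k\rho_k2^{-k}$ plus one term per window, which depends only on the inputs in that window. If these inputs are all zero, the term is
\[
\sum_{N=0}^{N_n}\rho_{k_n-N}\,a_N\le\rho_{k_n}\sum_{N=0}^{N_n}2^{-N}<2\rho_{k_n}.
\]
If the first $1$ occurs at time $k_n-N$, the term is at least $\rho_{k_n-N}h(a_N)\ge2\rho_{k_n}$. As the optimal cost is finite, every optimal input vanishes on all windows. So $x_2(k_n)=a_0=1$ for all $n$, and the problem is not GAS.

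\emph{Case 4: (i) holds, $\Lambda<\infty$, and (ii) or (ii$'$) fails.}
We first find times $\tau_n$ such that $\rho_{\tau_n+j}/\rho_{\tau_n}\to\pi_j>0$ for each $j$, with $\sum_j\pi_j^\eta<\infty$. If (ii) fails, take $\tau_n=0$. If only (ii$'$) fails, the non-decreasing sequence $\inf_\tau S(\tau,k)$ is bounded, so we can choose $\tau_n$ with $S(\tau_n,n)$ bounded. The ratios lie in $[\Lambda^{-j},C]$, and a diagonal subsequence has the required properties. In both cases, $\pi_j\le C\pi_i$ for $i\le j$. Set
\[
\zeta_j:=\Big(\sum_{i\ge j}\pi_i\Big)^{-1/2}\ \text{ if }p=\infty,\qquad
\zeta_j:=(2-2^{-j})\Big(\min_{i\le j}\pi_i\Big)^{-1/p}\ \text{ if }p<\infty.
\]
This sequence increases strictly to infinity. If $p=\infty$, then $\pi_j\zeta_j\le2(\zeta_j^{-1}-\zeta_{j+1}^{-1})$. If $p<\infty$, then $\pi_j^{-1/p}\le\zeta_j\le2(C/\pi_j)^{1/p}$. In both cases, $T_j:=\sum_{i>j}\pi_i\zeta_i$ is finite.

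By interpolation, choose continuous functions $g$ and $h\ge0$, zero at zero, with $g(\zeta_j)=\zeta_{j+1}$ and $h(\zeta_j)=2T_j/\pi_j$. If $p<\infty$, then $2T_j/\pi_j\le2T_0\zeta_j^p$, so we may also require $h(s)\le2T_0s^p$. Consider the scalar problem
\[
x^+=(1-u)g(x),\qquad\ell_1=|x|+u\,h(|x|).
\]
The input $u\equiv1$ shows that it is a base problem of order $p$, with $\oa(s)=s+\max_{[0,s]}h$.

Start from $\zeta_0$ at time $\tau_n$. An input whose first $1$ is at time $\tau_n+j$ has cost $\rho_{\tau_n}d_j^n$, where
\[
\lim_{n\to\infty}d_j^n=\sum_{i\le j}\pi_i\zeta_i+2T_j=\sum_{i\ge0}\pi_i\zeta_i+T_j.
\]
This limit is strictly decreasing in $j$. So for each $N$ and all large $n$, we have $d_j^n>d_N^n$ for all $j<N$. Every optimal input then begins with $N$ zeros, and the state reaches $\zeta_N$. Since $\zeta_N\to\infty$, the problem is not UGAS. If (ii) fails, then $\tau_n=0$ for all $n$, and the problem is not GAS.

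Cases 1--3 show that (i), $\Lambda<\infty$ and (iii) are necessary. Case~4 then shows that (ii), or (ii$'$) for the uniform property, is necessary.
\end{proof}

Item (i) excludes arbitrarily large rises of the weight, item (ii) excludes a fast overall decay, and item (iii) excludes ever deeper falls that are steep near their end. Item (iii) holds whenever $\rho_{k+1}/\rho_k\to1$, because $\nu(k,2)\to\infty$ in that case. None of the three can be omitted. The weight $k+1$ violates only (i), and $(1+k)^{-2/\eta}$ violates only (ii). The weight that equals $1/n!$ for $n!$ consecutive steps, for $n=1,2,\dots$, violates only (iii).

\begin{corollary}\label{cor:poly}
Let $\lambda>0$ and $p\in(1,\infty]$. Each of the weights $(1+k)^{-\lambda}$ and $1/(1+k^\lambda)$ is $p$-stabilizing if and only if $\lambda(1-1/p)\le1$, and it is then uniformly $p$-stabilizing.
\end{corollary}

\begin{proof}
Both weights are decreasing and satisfy $\rho_{k+1}/\rho_k\to1$, so items (i) and (iii) of Theorem~\ref{th:weights} hold. Item (ii) holds if and only if $\lambda\eta\le1$. For the first weight, $\rho_{\tau+j}/\rho_\tau\ge(1+j)^{-\lambda}$, so (ii) implies (ii$'$). The ratio of the two weights is bounded above and below by positive constants, so the same is true of the second.
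\end{proof}

The weight $1/(1+k^\lambda)$ is treated in \cite[Proposition~3 and Table~1]{source} under a global linear relation between the gains. Corollary~\ref{cor:poly} shows that no relation at all is needed exactly when $\lambda\le1$. For $\lambda>1$, it gives the exact order $p=\lambda/(\lambda-1)$ that can be allowed at infinity.

\section{Examples}\label{sec:ex}

The first example is elementary and serves only to separate Theorem~\ref{th:main} from \cite[Theorem~1]{source}. The second applies Theorem~\ref{th:weights} to a problem that no exponential discount makes GAS.

\subsection{Alternating stabilizability and detectability}\label{sec:ex1}

Let $(a_k,b_k)=(2,4^k)$ for even $k$, and $(a_k,b_k)=(4^k,0)$ for odd $k$. Consider, with $u\in\R$,
\[
x_1^+=u,\qquad x_2^+=0,\qquad x_3^+=b_kx_3,\qquad\ell=|x_1|+a_k|x_2|,\qquad\sigma(x)=|x_1|+|x_2|+|x_3|.
\]
The zero input is optimal and $V^\star=|x_1|+a_k|x_2|$. Since $b_kb_{k+1}=0$, Conditions~\ref{c:det} and~\ref{c:stab} hold with $W=(1+b_k)|x_3|$, $w_k(s)=s$, $\ow_k(s)=(1+b_k)s$ and $\ov_k(s)=a_ks$. We have $e_k^V(y)=y/2$ for even $k$ and $e_k^W(y)=y$ for odd $k$. By Theorem~\ref{th:series}, this problem and every other one with these bounds is GAS.

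Now take \emph{any} $W$ and $D$ for which Conditions~\ref{c:det} and~\ref{c:stab} hold with this $\sigma$. We show that the hypothesis of \cite[Theorem~1]{source} fails. Applying Condition~\ref{c:det} along the path $0\to(s,0,0)\to0$ gives $w_k(s)\le s$ for $k\ge1$. Condition~\ref{c:stab} at $(0,s,0)$ gives $\oalpha_k(s)\ge a_ks$. Start the recursion \eqref{eq:theta} at $y_1=V^\star(q)+W(q)>0$, with $q=((1,0,0),1)$, and put $s_k:=\oalpha_k^{-1}(y_k)\le y_k/a_k$. Then
\begin{equation}\label{eq:ex1}
y_{k+1}\ge y_k-w_k(s_k)\ge y_k-s_k\ge y_k/2 .
\end{equation}
Suppose that $w_k^{-1}(y_k)\to0$, and let $M:=\sup_{k\ge1}w_k^{-1}(y_k)$. Then $y_k\to0$ and $y_k\le M$. For odd $k$, this gives $s_k\le4^{-k}M$. For even $k$, Condition~\ref{c:det} along the cost-free solution from $(0,0,s_k)$ gives
\[
w_k(s_k)+w_{k+1}(4^ks_k)\le\ow_k(s_k)\le y_k .
\]
Hence $w_{k+1}(4^ks_k)\le y_{k+1}$, and again $s_k\le4^{-k}M$. By \eqref{eq:ex1} and $y_k\to0$, we get $y_k\le\sum_{m\ge k}s_m\le\frac43M4^{-k}$. But \eqref{eq:ex1} also gives $y_k\ge2^{1-k}y_1$, a contradiction for large $k$.

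\subsection{Non-holonomic integrator with a quadratic cost}

Consider, with $u\in\R^2$,
\[
x_1^+=x_1+u_1,\qquad x_2^+=x_2+u_2,\qquad x_3^+=x_3+x_1u_2-x_2u_1 .
\]
In \cite{grimm,source}, this system is studied with a cost that contains $|x_3|$, which makes the gains linear. We take instead $\ell_1=|x|^2+|u|^2$ and $\sigma(x)=|x|^2$. With $d=\sqrt{|x_3|}$ and $\epsilon=\sgn x_3$, the inputs
\[
(-x_1,-x_2),\qquad(d,0),\qquad(0,-\epsilon d),\qquad(-d,\epsilon d)
\]
steer $x$ to the origin at the unweighted cost $2x_1^2+2x_2^2+3x_3^2+7|x_3|$. So \eqref{eq:base} holds with $W_1=0$, $\ua(s)=s$ and $\oa(s)=3s+7\sqrt s$. These gains are not linearly related near zero, but the base problem is of order $p$ for every $p>1$. SA holds for every weight, because the cost is lower semicontinuous in the product topology and each $u(k)$ is bounded on its sublevel sets. By Corollary~\ref{cor:poly} with $p$ close to $1$, the problem with weight $(1+k)^{-\lambda}$ is UGAS for every $\lambda>0$.

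In contrast, let $\rho_k=\gamma^k$ with $\gamma\in(0,1)$, and start from $(0,0,z)$ at time $0$, with $0<z<(1-\gamma)/\gamma$. Put $E_k:=x_1(k)^2+x_2(k)^2+|u(k)|^2$. Then $|x_3(k)-z|\le\frac12\sum_{j<k}E_j$, so $x_3(k)^2\ge z^2-z\sum_{j<k}E_j$. Every input of finite cost therefore satisfies
\[
J\ge\frac{z^2}{1-\gamma}+\Big(1-\frac{z\gamma}{1-\gamma}\Big)\sum_{j\ge0}\gamma^jE_j .
\]
The only optimal input is zero, and the state never moves. This is the discounted analogue of an obstruction known in predictive control \cite{muller}.

\section{Conclusion}\label{sec:concl}

For compatible time-varying stabilizability and detectability bounds, the inequalities \eqref{eq:profile} describe exactly how the state measure can evolve along optimal solutions over finite time intervals. This gives a necessary and sufficient condition for the stability of the whole class, a test by two series when the detectability rate is uniformly bounded above and below, and a classification of the time weights that stabilize all base problems. The results are deterministic. We leave open which weights play the same role for stochastic systems.

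\begin{thebibliography}{99}

\bibitem{source} S.~Benahmed, R.~Postoyan, M.~Granzotto, L.~Bu\c{s}oniu, J.~Daafouz and D.~Ne\v{s}i\'c. Stability analysis of optimal control problems with time-dependent costs. arXiv:2210.07142, 2022.

\bibitem{granzotto} M.~Granzotto, R.~Postoyan, L.~Bu\c{s}oniu, D.~Ne\v{s}i\'c and J.~Daafouz. Finite-horizon discounted optimal control: stability and performance. \emph{IEEE Trans. Automat. Control}, 66(2):550--565, 2021.

\bibitem{grimm} G.~Grimm, M.~J.~Messina, S.~E.~Tuna and A.~R.~Teel. Model predictive control: for want of a local control Lyapunov function, all is not lost. \emph{IEEE Trans. Automat. Control}, 50(5):546--558, 2005.

\bibitem{grune} L.~Gr\"une. Analysis and design of unconstrained nonlinear MPC schemes for finite and infinite dimensional systems. \emph{SIAM J. Control Optim.}, 48(2):1206--1228, 2009.

\bibitem{kohler} J.~K\"ohler, M.~N.~Zeilinger and L.~Gr\"une. Stability and performance analysis of NMPC: detectable stage costs and general terminal costs. arXiv:2110.11021, 2021.

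\bibitem{mold1} R.~H.~Moldenhauer, D.~Ne\v{s}i\'c, M.~Granzotto, R.~Postoyan and A.~R.~Teel. Robust recurrence of discrete-time infinite-horizon stochastic optimal control with discounted cost. arXiv:2504.20705, 2025.

\bibitem{mold2} R.~H.~Moldenhauer, K.~Worthmann, R.~Postoyan, D.~Ne\v{s}i\'c and M.~Granzotto. Discounted MPC and infinite-horizon optimal control under plant-model mismatch: stability and suboptimality. arXiv:2604.08521, 2026.

\bibitem{muller} M.~A.~M\"uller and K.~Worthmann. Quadratic costs do not always work in MPC. \emph{Automatica}, 82:269--277, 2017.

\bibitem{postoyan} R.~Postoyan, L.~Bu\c{s}oniu, D.~Ne\v{s}i\'c and J.~Daafouz. Stability analysis of discrete-time infinite-horizon optimal control with discounted cost. \emph{IEEE Trans. Automat. Control}, 62(6):2736--2749, 2017.

\bibitem{schwenkel} L.~Schwenkel, D.~Briem, M.~A.~M\"uller and F.~Allg\"ower. On discount functions for economic model predictive control without terminal conditions. arXiv:2405.14361, 2024.

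\bibitem{zaslavski} A.~J.~Zaslavski. \emph{Stability of the Turnpike Phenomenon in Discrete-Time Optimal Control Problems}. Springer, 2014.

\end{thebibliography}
\end{document}
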